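\documentclass[preprint,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathscr A}
\newcommand{\Pj}{\mathscr P}
\newcommand{\X}{\mathbb X}
\newcommand{\V}{\mathbb V}
\newcommand{\T}{\mathbb T}
\newcommand{\I}{\mathbb I}
\newcommand{\Sp}{\mathbb S}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\crf}{c_{\mathrm{ref}}}
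\newcommand{\tr}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Exact Recovery for Reflective Convolution Nuclear Norm Minimization via a Weighted $\ell_1$ Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reflective convolution nuclear norm minimization (RCNNM) reconstructs a tensor from incomplete, grossly corrupted samples by penalizing the nuclear norm of a matrix of reflected shifts. Zhou, Zhang, Qin and Huang proved that it is exact with high probability. Their proof builds a dual certificate by golfing and least squares, and controls it with matrix Bernstein inequalities and convex concentration. We give a short direct proof of the same theorem. The change in the objective splits into a part on the pulled-back tangent space and a part on its orthogonal complement. One weighted $\ell_1$ inequality controls the first part, and Cauchy--Schwarz controls the second. No certificate is constructed, and the only probabilistic inequalities taken as known are those of Jensen and Markov. The argument also gives explicit constants, allows arbitrary corruption values, saves one logarithmic factor in the sampling condition and both in the rank condition, and yields stability under dense noise.
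\end{abstract}

\begin{keyword}
robust tensor completion \sep reflective lifting \sep exact recovery \sep $\ell_1$ sampling
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Convex optimization can reconstruct structured data exactly even when many entries are missing and some of the others are wrong. For low-rank matrices, the nuclear norm fills in the missing entries \cite{CR,Gross}, and an added $\ell_1$ term separates out the gross errors \cite{CLMW}. Lifting extends this approach to data that become low rank only after being rearranged into a larger matrix, such as a Hankel matrix \cite{CC} or a circular convolution matrix \cite{LZ}. Zhou, Zhang, Qin and Huang \cite{ZZQH} introduced a convolutional lifting that reflects a tensor at its boundary, and called the resulting method reflective convolution nuclear norm minimization (RCNNM).

Concretely, a tensor $\cL_0$ with $N$ entries is sampled on a random set $\Omega$ of density $p$, and the samples in a random subset $\Gamma\subseteq\Omega$ are corrupted by a tensor $\cS_0$. With $\A$ denoting the reflective lifting, RCNNM minimizes
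\begin{equation}
f(\cL,\cS)=\norm{\A(\cL)}_*+\lambda\norm{\cS}_1
\label{eq:f}
\end{equation}
over the pairs that agree with the data. The main theorem of \cite{ZZQH}, restated below as Theorem~\ref{thm:source}, gives conditions under which $(\cL_0,\cS_0)$ is the unique minimizer with high probability.

Theorems of this kind are usually proved by constructing a dual certificate \cite{CR}. The golfing scheme of Gross \cite{Gross} assembles one from independent batches of samples. It was combined with a least-squares correction for sparse errors in \cite{CLMW} and adapted to robust Hankel completion in \cite{CC}. For unstructured matrices, Hariri \cite{Hariri} recently dispensed with the batches by estimating a polynomial certificate through trace moments. The proof in \cite{ZZQH}, the only earlier proof of Theorem~\ref{thm:source} that we know, uses golfing and least squares. Its probabilistic part consists of twelve lemmas and an intermediate theorem. These draw on scalar, self-adjoint and rectangular Bernstein inequalities, and on concentration for convex functions of random signs.

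A separate line of work asks when random sampling preserves the $\ell_1$ norm on a subspace. Talagrand \cite{Tal} studied this question for embeddings of subspaces of $L_1$, and Cohen and Peng \cite[Section~8]{CP} gave an elementary version of his argument. The method is to symmetrize, to remove absolute values by the contraction principle \cite[Theorem~4.12]{LT}, and to insert a projection onto the subspace. Adamczak \cite[Proposition~2.1 and Lemma~2.4]{Ada} used symmetrization and contraction to compare the $\ell_1$ masses of two sets of coordinates in an exact-recovery proof for dictionary learning. Our probabilistic estimate is a variant of these arguments, and we claim no novelty for that technique.

Our observation is that one such estimate replaces the entire certificate for RCNNM. Let $\V$ be the preimage under $\A$ of the tangent space at $\A(\cL_0)$. In the directions of $\V^\perp$, the nuclear norm grows at a rate of order $\beta_\T$ per unit of Euclidean length, where $\beta_\T$ is a geometric parameter of \cite{ZZQH}. The theorem takes $\lambda$ of order $\beta_\T/\sqrt{pN}$, which is exactly the scale at which Cauchy--Schwarz over about $pN$ samples suffices in these directions. What remains is to show that every element of $\V$ has much more $\ell_1$ mass on the clean samples than on the corrupted ones. This is a statement about a fixed subspace of $\RR^N$, and it involves no matrix norm.

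This paper contributes the following.
\begin{itemize}
\item We prove the exact-recovery theorem of \cite{ZZQH} in full from three elementary lemmas, all proved here. No result of \cite{ZZQH} and no concentration theorem is invoked.
\item The same proof weakens the hypotheses. The sampling condition needs one logarithm, the rank condition needs none, and the corruption values may be chosen after the masks are known.
\item We deduce stability under dense noise, with an explicit constant, from the final inequality of the proof.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:conclusion} concludes. The proof of exact recovery occupies \ref{app:det} and \ref{app:main}, and stability is treated in \ref{app:stab}.

\section{Notation and Preliminaries}
\label{sec:prelim}

This section collects our conventions, which mostly follow \cite{ZZQH}, and one standard inequality for the nuclear norm.

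\subsection{Notation}

Tensors belong to $\X=\RR^{m_1\times\cdots\times m_d}$. Their entries are indexed by $\I=\prod_a\{1,\dots,m_a\}$, and $N=|\I|$. Sums over $u$ or $v$ run over $\I$. The tensor $\cE_u$ has a one in position $u$ and zeros elsewhere. The norms $\norm{\cdot}_F$, $\norm{\cdot}_1$, $\norm{\cdot}_\infty$ and the inner product $\ip{\cdot}{\cdot}$ are entrywise. For matrices, $\norm{\cdot}_2$ is the spectral norm and $\norm{\cdot}_*$ is its dual, the nuclear norm. We write $\Pj_\V$ for the orthogonal projection onto a subspace $\V$, and $\Pj_\Omega$ for the map that sets the entries outside $\Omega\subseteq\I$ to zero. Adjoints and Moore--Penrose inverses are marked by $*$ and $\dagger$.

\subsection{Preliminaries}

For a matrix with compact singular value decomposition (SVD) $\bm X_0=\bm U\bm\Sigma\bm V^\tr$, the tangent space $\T$ is the orthogonal complement of
\[
\T^\perp=\{\bm Y:\ \bm U^\tr\bm Y=0,\ \bm Y\bm V=0\}.
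\]
Every matrix $\bm Z$ of the same size satisfies
\begin{equation}
\norm{\bm X_0+\bm Z}_*\ge\norm{\bm X_0}_*+\ip{\bm U\bm V^\tr}{\bm Z}+\norm{\Pj_{\T^\perp}(\bm Z)}_*.
\label{eq:subgrad}
\end{equation}
Indeed, let $\bm U_1\bm\Sigma_1\bm V_1^\tr$ be a compact SVD of $\Pj_{\T^\perp}(\bm Z)$. Then $\bm U\bm V^\tr+\bm U_1\bm V_1^\tr$ has spectral norm at most one, and its inner product with $\bm X_0+\bm Z$ is the right-hand side of \eqref{eq:subgrad}.

\section{Reflective Convolution Nuclear Norm Minimization}
\label{sec:model}

We recall the lifting and the convex programs of \cite{ZZQH}.

\subsection{Reflective Lifting}

Fix kernel lengths $1\le k_a\le m_a$, and put $\mathbb K=\prod_a\{0,\dots,k_a-1\}$ and $K=|\mathbb K|$. Let $\phi$ act on multi-indices coordinatewise by $\phi_a(j)=\min\{j,2m_a-j\}$. The reflective lifting is the linear map $\A:\X\to\RR^{N\times K}$ given by
\[
[\A(\mathcal X)]_{i,t}=\mathcal X_{\phi(i+t)},\qquad i\in\I,\quad t\in\mathbb K.
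\]
Its largest multiplicity is $d_{\max}=\max_u\#\{(i,t):\phi(i+t)=u\}$. Our proofs use only the linearity of $\A$.

\subsection{RCNNM Model}

The data $\cM$ satisfy $\Pj_\Omega(\cM)=\Pj_\Omega(\cL_0+\cS_0)$, where $\cS_0$ vanishes outside a set $\Gamma\subseteq\Omega$. With $f$ as in \eqref{eq:f}, RCNNM is the program
\begin{equation}
\min_{\cL,\cS}\ f(\cL,\cS)\quad\text{s.t.}\quad
\Pj_\Omega(\cL+\cS-\cM)=0,\quad \Pj_{\Omega^c}(\cS)=0.
\label{eq:rcnnm}
\end{equation}
When the data satisfy only $\norm{\Pj_\Omega(\cL_0+\cS_0-\cM)}_F\le\eps$, one solves instead
\begin{equation}
\min_{\cL,\cS}\ f(\cL,\cS)\quad\text{s.t.}\quad
\norm{\Pj_\Omega(\cL+\cS-\cM)}_F\le\eps,\quad \Pj_{\Omega^c}(\cS)=0.
\label{eq:noisy}
\end{equation}

\section{Recovery Guarantees}
\label{sec:results}

We define the geometric parameters, state the theorem of \cite{ZZQH} together with the stronger form that we prove, and then record the consequence for noisy data.

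\subsection{Geometric Conditions}

Fix $\cL_0$. Let $\A(\cL_0)=\bm U\bm\Sigma\bm V^\tr$ be a compact SVD, of rank $r\ge1$, with tangent space $\T$. Put
\[
\V=\{\cH\in\X:\A(\cH)\in\T\},\qquad s=\dim\V,\qquad \cB_0=\A^*(\bm U\bm V^\tr).
\]
Here $s\ge1$ because $\cL_0\in\V$. We assume $s<N$, which is needed for $\beta_\T$ below to be finite and is also forced by the sampling condition of Theorem~\ref{thm:source}. With $\mathscr N_\T=\A^*|_{\T^\perp}$, the parameters of \cite{ZZQH} are
\begin{gather*}
\mu_\V=\frac Ns\max_u\norm{\Pj_\V(\cE_u)}_F^2,\qquad
\mu_b=\max\Bigl\{1,\frac{NK}{rd_{\max}}\norm{\Pj_\V(\cB_0)}_\infty^2\Bigr\},\\
\beta_\T=\min_{\cH\in\V^\perp,\ \norm{\cH}_F=1}\norm{\Pj_{\T^\perp}\A(\cH)}_F,\qquad
\chi_\T=\frac{\beta_\T^2}{d_{\max}},\\
\crf=\norm{\bm C}_2,\qquad\text{where }\bm C=\mathscr N_\T^\dagger\Pj_{\V^\perp}(\cB_0).
\end{gather*}
We have $\mu_\V\ge1$, since $\sum_u\norm{\Pj_\V(\cE_u)}_F^2=s$. The map $\Pj_{\T^\perp}\A$ has kernel $\V$, so $\beta_\T>0$ and its adjoint $\mathscr N_\T$ has range $\V^\perp$. Consequently
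\begin{equation}
\cB_0=\Pj_\V(\cB_0)+\A^*(\bm C),\qquad \bm C\in\T^\perp.
\label{eq:split}
\end{equation}

\subsection{Exact Recovery}

The masks are random. Each index independently belongs to the clean set $\Lambda=\Omega\setminus\Gamma$ with probability $q=p(1-\gamma)$, to $\Gamma$ with probability $p\gamma$, and to $\Omega^c$ with probability $1-p$, where $0<p\le1$. For a fixed $c_\lambda>0$, set
\begin{equation}
\lambda=c_\lambda\frac{\beta_\T}{\sqrt{pN}},\qquad \ell_{NK}=\log(e(N+K)).
\label{eq:lambda}
\end{equation}

\begin{theorem}[Exact recovery {\cite[Theorem~4.1]{ZZQH}}]
\label{thm:source}
Given $\mu_0\ge1$, $\chi_0\in(0,1]$, $c_0\in[0,1/2)$ and $c_\lambda>0$, there are constants $C_s,C_m,c_r,C_1,C_2>0$ and $c_\gamma\in(0,1/2]$ with the following property. Let $\cS_0$ have fixed magnitudes and independent uniform signs on $\Gamma$. Suppose that $1\le r<K$, $\mu_b\le\mu_0$, $\chi_\T\ge\chi_0$, $\crf\le c_0$, and
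\begin{equation}
qN\ge C_s\mu_\V s\,\ell_{NK}^2,\quad
qN\ge C_m\ell_{NK}^2,\quad
r\le c_r\frac{\chi_\T q^2K}{\mu_b\,p\,\ell_{NK}^2},\quad
\gamma\le c_\gamma.
\label{eq:source-cond}
\end{equation}
Then $(\cL_0,\cS_0)$ is the unique minimizer of \eqref{eq:rcnnm} with probability at least $1-C_1(N+K)^{-C_2}$.
\end{theorem}

We obtain this as a special case of the following statement.

\begin{theorem}[Exact recovery with explicit constants]
\label{thm:main}
Let $c_\lambda>0$ and $\crf\le c_0<1$, and put
\[
\theta=\frac{1-c_0}{4(1+c_\lambda)}.
\]
Suppose that
\begin{equation}
r\le\Bigl(\frac{c_\lambda\theta}{8}\Bigr)^2\,\frac{\chi_\T\,pK}{\mu_b},\qquad \gamma\le\theta^2.
\label{eq:cond}
\end{equation}
Then, with probability at least
\begin{equation}
1-3N\exp\Bigl(-\frac{\theta^2pN}{128\,\mu_\V s}\Bigr)
\label{eq:prob}
\end{equation}
over the masks, $(\cL_0,\cS_0)$ is the unique minimizer of \eqref{eq:rcnnm} simultaneously for all $\cS_0$ that vanish outside $\Gamma$.
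\end{theorem}

Thus a sample size of order $\mu_\V s\log N$ suffices, and the constants do not involve $\mu_0$ or $\chi_0$. A known derandomization passes from random signs to any one fixed sign pattern \cite[Section~2.2]{CLMW}. That step is unnecessary here, because the signs never enter the proof. Both theorems are proved in \ref{app:completion}.

\subsection{Stability under Dense Noise}

The proof shows that the objective grows linearly as one moves away from $(\cL_0,\cS_0)$. This gives the following form of \cite[Corollary~4.2]{ZZQH}.

\begin{corollary}[Stable recovery]
\label{cor:stab}
Under the hypotheses of Theorem~\ref{thm:main}, the following holds with probability at least \eqref{eq:prob}. Whenever $\cS_0$ vanishes outside $\Gamma$ and $\norm{\Pj_\Omega(\cL_0+\cS_0-\cM)}_F\le\eps$, every minimizer $(\widehat\cL,\widehat\cS)$ of \eqref{eq:noisy} satisfies
\[
\bigl(\norm{\widehat\cL-\cL_0}_F^2+\norm{\widehat\cS-\cS_0}_F^2\bigr)^{1/2}\le10\sqrt N\,\eps.
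\]
\end{corollary}

For comparison, the constant obtained in \cite[Appendix~D]{ZZQH} contains a term of order $\sqrt{N/q}$. \ref{app:stab} proves the corollary.

\section{Conclusion}
\label{sec:conclusion}

Exact recovery for RCNNM follows from a deterministic lower bound on the objective and a weighted $\ell_1$ inequality on $\V$. The reduction relies on the scaling \eqref{eq:lambda}, which ties $\lambda$ to the Frobenius-norm quantity $\beta_\T$, so it does not replace the spectral estimates used for unstructured matrix completion. As in \cite{ZZQH}, the parameters $\mu_b$, $\chi_\T$ and $\crf$ depend on the instance. Bounding them for concrete families of tensors is a separate problem that we have not addressed.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Deterministic Recovery Bound}
\label{app:det}

The feasible points of \eqref{eq:rcnnm} are exactly the pairs $(\cL_0+\cH,\cS_0-\Pj_\Omega(\cH))$ with $\cH\in\X$. Exact recovery therefore means that
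\[
\Delta(\cH)=f\bigl(\cL_0+\cH,\cS_0-\Pj_\Omega(\cH)\bigr)-f(\cL_0,\cS_0)
\]
is positive for all $\cH\ne0$. We encode both masks in one tensor $\cW=(w_u)$, with
\begin{equation}
w_u=\theta\ \text{ on }\Lambda,\qquad w_u=-1\ \text{ on }\Gamma,\qquad w_u=0\ \text{ on }\Omega^c.
\label{eq:w}
\end{equation}
Giving the clean samples weight $\theta$ instead of $1$ keeps $\norm{\cW}_F$ small, which is what allows $c_\lambda$ to be arbitrary.

\begin{lemma}[Lower bound on the objective]
\label{lem:det}
Let $0<\theta\le1$ and $\crf\le1$, and let $\cS_0$ vanish outside $\Gamma$. For all $\cG\in\V$ and $\cR\in\V^\perp$,
\begin{align*}
\Delta(\cG+\cR)\ge{}&\lambda\sum_uw_u|\cG_u|-\norm{\Pj_\V(\cB_0)}_\infty\norm{\cG}_1\\
&+\bigl[(1-\crf)\beta_\T-\lambda\norm{\cW}_F\bigr]\norm{\cR}_F.
\end{align*}
\end{lemma}

\begin{proof}
Put $\cH=\cG+\cR$ and $\bm Y=\Pj_{\T^\perp}\A(\cH)=\Pj_{\T^\perp}\A(\cR)$, so that $\norm{\bm Y}_*\ge\norm{\bm Y}_F\ge\beta_\T\norm{\cR}_F$. By \eqref{eq:subgrad} and \eqref{eq:split},
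\begin{align*}
\norm{\A(\cL_0+\cH)}_*-\norm{\A(\cL_0)}_*
&\ge\ip{\Pj_\V(\cB_0)}{\cG}+\ip{\bm C}{\bm Y}+\norm{\bm Y}_*\\
&\ge-\norm{\Pj_\V(\cB_0)}_\infty\norm{\cG}_1+(1-\crf)\beta_\T\norm{\cR}_F.
\end{align*}
In the $\ell_1$ term, an index of $\Lambda$ gains $|\cH_u|$ and an index of $\Gamma$ loses at most $|\cH_u|$. Hence
\[
\norm{\cS_0-\Pj_\Omega(\cH)}_1-\norm{\cS_0}_1
\ge\sum_uw_u|\cH_u|
\ge\sum_uw_u|\cG_u|-\norm{\cW}_F\norm{\cR}_F,
\]
where the last step uses $\bigl||\cH_u|-|\cG_u|\bigr|\le|\cR_u|$ and Cauchy--Schwarz. Multiply this by $\lambda$ and add it to the previous display.
\end{proof}

\section{Proof of the Exact Recovery Theorem}
\label{app:main}

\subsection{A Weighted \texorpdfstring{$\ell_1$}{l1} Inequality}

The first lemma is the contraction principle \cite{LT} in the special case of the absolute value, where it has a very short proof.

\begin{lemma}[Removing absolute values]
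\label{lem:abs}
Let $\Sp\subset\X$ be nonempty and compact, let $t>0$, and let $(z_u)_{u\in\I}$ be independent, bounded, symmetric random variables. Then
\[
\E\exp\Bigl(t\max_{\cG\in\Sp}\sum_uz_u|\cG_u|\Bigr)
\le\E\exp\Bigl(t\max_{\cG\in\Sp}\sum_uz_u\cG_u\Bigr).
\]
\end{lemma}

\begin{proof}
Let $a,b$ be continuous functions on $\Sp$. Of the two numbers $\max(a+b)$ and $\max(a-b)$, the larger equals $\max(a+|b|)$ and the smaller is at least $\max(a-|b|)$. Therefore
\begin{equation}
e^{t\max(a+|b|)}+e^{t\max(a-|b|)}\le e^{t\max(a+b)}+e^{t\max(a-b)}.
\label{eq:two-point}
\end{equation}
Now replace $|\cG_u|$ by $\cG_u$, one index at a time. At index $u$, condition on $|z_u|$ and on all the other variables, so that $z_u=\pm|z_u|$ with equal probabilities. Apply \eqref{eq:two-point} with $b(\cG)=|z_u|\cG_u$ and with $a$ the sum of the other $N-1$ terms in their current form. This shows that no replacement decreases the expectation.
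\end{proof}

The second lemma follows the method of \cite{Tal,CP}, with signed weights.

\begin{lemma}[Weighted $\ell_1$ inequality]
\label{lem:l1}
Let $(w_u)_{u\in\I}$ be independent random variables in $[-1,1]$ with $\E w_u=m$ and $\E w_u^2\le p$. Let $\nu=\mu_\V s/N$ and $0<\delta\le2$. With probability at least $1-2N\exp(-\delta^2p/(8\nu))$,
\[
\sum_uw_u|\cG_u|\ge(m-\delta p)\norm{\cG}_1\qquad\text{for all }\cG\in\V.
\]
\end{lemma}

\begin{proof}
Put $\Sp=\{\cG\in\V:\norm{\cG}_1=1\}$ and
\[
D=\max_{\cG\in\Sp}\sum_u(m-w_u)|\cG_u|,\qquad t=\frac{\delta}{4\nu}.
\]
We must bound $\Pp(D>\delta p)$. Let $(w_u')$ be an independent copy of $(w_u)$, and let $\cZ$ have entries $z_u=w_u'-w_u$. These are independent and symmetric, with $|z_u|\le2$ and $\E z_u^2\le2p$. Their conditional means given $(w_u)$ are $m-w_u$. Jensen's inequality and Lemma~\ref{lem:abs} give
\[
\E e^{tD}
\le\E\exp\Bigl(t\max_{\cG\in\Sp}\sum_uz_u|\cG_u|\Bigr)
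\le\E\exp\Bigl(t\max_{\cG\in\Sp}\ip{\cZ}{\cG}\Bigr)
\le\E e^{t\norm{\Pj_\V(\cZ)}_\infty},
\]
where the last step uses $\ip{\cZ}{\cG}=\ip{\Pj_\V(\cZ)}{\cG}$ for $\cG\in\V$.

Entry $v$ of $\Pj_\V(\cZ)$ is $\sum_uP_{uv}z_u$, where $P_{uv}=\ip{\Pj_\V(\cE_u)}{\Pj_\V(\cE_v)}$. By the definition of $\mu_\V$, we have $|P_{uv}|\le\nu$ and $\sum_uP_{uv}^2=\norm{\Pj_\V(\cE_v)}_F^2\le\nu$. In particular $|tP_{uv}z_u|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E\exp\Bigl(\pm t\sum_uP_{uv}z_u\Bigr)\le\prod_u\bigl(1+2pt^2P_{uv}^2\bigr)\le e^{2pt^2\nu}.
\]
Summing over $v$ and both signs yields $\E e^{tD}\le2Ne^{2pt^2\nu}$. By Markov's inequality,
\[
\Pp(D>\delta p)\le2Ne^{2pt^2\nu-t\delta p}=2Ne^{-\delta^2p/(8\nu)}.\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}
\label{app:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We estimate the four terms in Lemma~\ref{lem:det}. Two are deterministic. The definitions of $\mu_b$, $\chi_\T$, $\lambda$ and $\theta$, together with \eqref{eq:cond}, give
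\begin{equation}
\begin{gathered}
\norm{\Pj_\V(\cB_0)}_\infty\le\sqrt{\frac{\mu_b\,r\,d_{\max}}{NK}}
\le\frac{c_\lambda\theta\beta_\T}{8}\sqrt{\frac pN}=\frac{\lambda\theta p}{8},\\
(1-\crf)\beta_\T\ge4\theta c_\lambda\beta_\T=4\lambda\theta\sqrt{pN}.
\end{gathered}
\label{eq:fixed}
\end{equation}

The other two involve the independent weights \eqref{eq:w}. Since $\gamma\le\theta^2$ and $\theta\le1/4$,
\[
\E w_u=p\bigl(\theta-\gamma(1+\theta)\bigr)\ge\frac{\theta p}{2},\qquad
\E w_u^2\le p(\theta^2+\gamma)\le2\theta^2p\le p.
\]
Consider the event that
\begin{equation}
\sum_uw_u|\cG_u|\ge\frac{\theta p}{4}\norm{\cG}_1\ \text{ for all }\cG\in\V,
\qquad\text{and}\qquad
\norm{\cW}_F\le3\theta\sqrt{pN}.
\label{eq:event}
\end{equation}
By Lemma~\ref{lem:l1} with $\delta=\theta/4$, the first condition fails with probability at most $2N\exp(-\theta^2pN/(128\mu_\V s))$. For the second, $e^x\le1+2x$ on $[0,1]$ gives $\E\exp(\norm{\cW}_F^2)\le e^{4\theta^2pN}$. By Markov's inequality it fails with probability at most $e^{-5\theta^2pN}$. As $\mu_\V s\ge1$, the event \eqref{eq:event} has probability at least \eqref{eq:prob}.

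This event depends only on the masks. On it, Lemma~\ref{lem:det} and \eqref{eq:fixed} give, for every $\cS_0$ vanishing outside $\Gamma$,
\begin{equation}
\Delta(\cG+\cR)\ge\lambda\theta\Bigl(\frac p8\norm{\cG}_1+\sqrt{pN}\,\norm{\cR}_F\Bigr),
\qquad \cG\in\V,\quad\cR\in\V^\perp.
\label{eq:growth}
\end{equation}
The right-hand side is positive unless $\cG+\cR=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
Choose any $C_2>0$, and take
\[
C_s=\frac{128(C_2+1)}{\theta^2},\quad C_m=1,\quad
c_r=\Bigl(\frac{c_\lambda\theta}{8}\Bigr)^2,\quad c_\gamma=\theta^2,\quad C_1=3.
\]
Since $q\le p$ and $\ell_{NK}\ge1$, the conditions \eqref{eq:source-cond} imply \eqref{eq:cond}, as well as $s<N$ and $pN\ge C_s\mu_\V s\log(N+K)$. The failure probability in Theorem~\ref{thm:main} is then at most $3N(N+K)^{-C_2-1}\le3(N+K)^{-C_2}$.
\end{proof}

\section{Proof of Stability}
\label{app:stab}

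\begin{proof}[Proof of Corollary~\ref{cor:stab}]
We may assume $\theta^2pN\ge64\mu_\V s$, since otherwise \eqref{eq:prob} is negative. With $\nu=\mu_\V s/N$, this gives $\theta p/8\ge\sqrt{p\nu}$ and $\theta\sqrt N\ge1$. Every $\cG\in\V$ equals $\sum_u\cG_u\Pj_\V(\cE_u)$, so $\norm{\cG}_F\le\sqrt\nu\,\norm{\cG}_1$. On the event \eqref{eq:event}, inequality \eqref{eq:growth} therefore implies
\[
\Delta(\cH)\ge\lambda\sqrt p\,\norm{\cH}_F\qquad\text{for all }\cH\in\X.
\]
On the same event, $|\Omega|\le\theta^{-2}\norm{\cW}_F^2\le9pN$.

Put $\cH=\widehat\cL-\cL_0$ and $\cJ=\Pj_\Omega(\widehat\cL+\widehat\cS-\cL_0-\cS_0)$, so that $\cS_0-\Pj_\Omega(\cH)=\widehat\cS-\cJ$. Both $(\widehat\cL,\widehat\cS)$ and $(\cL_0,\cS_0)$ are feasible for \eqref{eq:noisy}. Hence $\norm{\cJ}_F\le2\eps$ and $f(\widehat\cL,\widehat\cS)\le f(\cL_0,\cS_0)$, and so
\[
\lambda\sqrt p\,\norm{\cH}_F\le\Delta(\cH)
\le f(\widehat\cL,\widehat\cS-\cJ)-f(\widehat\cL,\widehat\cS)
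\le\lambda\sqrt{|\Omega|}\,\norm{\cJ}_F\le6\lambda\sqrt{pN}\,\eps.
\]
Thus $\norm{\widehat\cL-\cL_0}_F\le6\sqrt N\eps$ and $\norm{\widehat\cS-\cS_0}_F\le\norm{\cH}_F+\norm{\cJ}_F\le8\sqrt N\eps$, which together give the claim.
\end{proof}

\end{document}
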